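\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Asymptotic Unbiasedness for
Self-Regulating Random Walks on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that several random walks (RWs) move on a graph and are forked and
terminated at arbitrary times. In the algorithms \textsc{DecAFork} and
\textsc{DecAFork+}, a node infers how many RWs are alive from the times at
which it last saw them. Egger et al.\ proved that the mean of this estimator
tends to half the number of active RWs. Their proof computes the distribution
and the mean of each RW's contribution in closed form. We give a proof that
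computes neither. Up to a vanishing error, the mean contribution of an active
RW is the probability that one return time is shorter than an independent one,
which is $1/2$ by symmetry. The proof needs no additional assumption, evaluates
no integral, and gives an explicit error bound.
\end{abstract}

\section{Introduction}

In decentralized learning by random walks (RWs), a model travels through a
network and is trained by the nodes it meets. A single fault can destroy an RW,
so the network must keep several alive without anyone being able to count them
directly. Egger, Bitar, Ayache, Wachter-Zeh and El~Rouayheb
\cite{egger,globecom} address this with a local estimator of the number of RWs.
Their algorithm \textsc{DecAFork} may fork an RW when the estimate is small, and
\textsc{DecAFork+} may also terminate one when it is large. Later schemes
\cite{pacman,cil,duc} use a different signal, the time since a node was last
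visited by any RW.

Both algorithms rest on the guarantee \cite[Theorem~1]{egger} that, whatever
forks and terminations have taken place, the mean of the estimator approaches
half the number of surviving RWs.\footnote{All numbering and comparisons refer
to the arXiv version of \cite{egger}. We have not seen the journal text.} The
only proof we know is the original one. It integrates over the first arrival
time of an RW to obtain a distribution function with three branches
\cite[Lemma~1]{egger}. A second calculation, omitted there, gives the mean
\cite[Corollary~1]{egger}. The limit of that formula is then taken for four
types of RWs. All the rates disappear in the limit, which raises the question:
\emph{can the factor $1/2$ be seen without computing the distribution?}

\emph{Contributions:} We prove \cite[Theorem~1]{egger} in full by a symmetry
argument (Section~\ref{sec:main}). The proof uses no lemma of \cite{egger}. Its
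only input is the memoryless property of the exponential distribution. It adds
an error bound that is uniform in the fork and termination times, and it
extends to arbitrary hitting time distributions. Section~\ref{sec:further},
which the proof does not need, recovers the finite-time distribution and shows
that the assumption on the return times cannot be dropped. The three later
theorems of \cite{egger}, on the reaction time, growth and overshoot of
\textsc{DecAFork}, are separate statements and are not reproved here.

Our first step reads $e^{-\lambda a}$ as the probability that an auxiliary
exponential time exceeds $a$. This device is classical. It belongs to van
Dantzig's method of collective marks \cite{dantzig}, whose use in queueing
theory is described by Runnenburg \cite{runnenburg}. The value $1/2$ for RWs
that have always been active is \cite[Proposition~1]{egger}, proved there by the
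probability integral transform. What we add is that one auxiliary time handles
forked and terminated RWs as well.

\section{System Model}\label{sec:model}

We work in the continuous-time model in which \cite{egger} carries out its
analysis.

\emph{Random Walks:} Finitely many RWs with distinct identifiers move
independently on a connected graph. We fix a node $i$. A \emph{visit} always
means a visit to $i$.

\emph{Forking and Terminating:} Each RW is created at a time $T_f$ and is
active until a time $T_d\ge T_f$, when it fails or is terminated. We allow
$T_f=-\infty$ for an RW that has always been active, and $T_d=\infty$. As in
\cite{egger}, these times are arbitrary but given, and expectations are over
the motion of the RWs.

\emph{Visits:} The following is \cite[Assumption~1]{egger}, which is motivated
by results on random regular graphs such as \cite{tishby}.

\begin{assumption}\label{ass}
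An RW forked at time $T_f$ makes its first visit at time $\tau=T_f+H$, where
$H\sim\exp(\lambda_a)$. Its successive return times are independent of each
other and of $H$, and are distributed as $\exp(\lambda_r)$.
\end{assumption}

Thus the visits after $\tau$ form a Poisson process of rate $\lambda_r$. If
$T_f=-\infty$, then $\tau=-\infty$ and the process runs on the whole line.
Termination erases the visits after $T_d$. Before this erasure, the visits have
the memoryless property:
\begin{itemize}
\item[(M)] Given $\tau$, for any fixed $u\ge\tau$, the time from $u$ to the
first visit after $u$ is distributed as $\exp(\lambda_r)$.
\end{itemize}

\emph{Estimator:} Let $S(a)=e^{-\lambda_r a}$ be the survival function of the
return time. Let $L_{i,\ell}(t)$ be the time of the last visit of RW $\ell$ up
to time $t$, or $-\infty$ if there is none. The \emph{contribution} of RW $\ell$
is
\[
X_\ell(t)=S\bigl(t-L_{i,\ell}(t)\bigr),
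\]
so an RW that the node has never seen contributes $0$. When an active RW $k$
visits at time $t$, the node computes
\begin{equation}\label{eq:est}
\hat\theta_i(t)=\frac12+\sum_{\ell\ne k}X_\ell(t).
\end{equation}
We condition on the path of RW $k$, so that $k$ and $t$ are fixed. By
independence, this does not change the law of the other RWs.

\section{Main Result: Unbiasedness by Symmetry}\label{sec:main}

The limit \eqref{eq:limit} below is \cite[Theorem~1]{egger}.\footnote{The
displayed formula in \cite[Theorem~1]{egger} has $K$ in place of $K/2$. This is
a misprint: the wording of that theorem, its proof and
\cite[Proposition~1]{egger} all give half the number of active RWs.}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that no fork or termination occurs in
$(T,t]$, that $K$ RWs are active in this interval, and that $D$ RWs were
terminated by time $T$. Then
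\begin{equation}\label{eq:bound}
\Bigl|\E[\hat\theta_i(t)]-\frac K2\Bigr|\le(K+D-1)\Pr(H+R>t-T),
\end{equation}
where $H\sim\exp(\lambda_a)$ and $R\sim\exp(\lambda_r)$ are independent. In
particular, for any $K$ and $D$,
\begin{equation}\label{eq:limit}
\lim_{t-T\to\infty}\E[\hat\theta_i(t)]=\frac K2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\delta=\Pr(H+R>t-T)$. Take $R$ independent of all RWs and fix
$\ell\ne k$. Let $V$ be the event that RW $\ell$ visits during the window
$(t-R,t]$, that is, $V=\{R>t-L_{i,\ell}(t)\}$. Given the path of RW $\ell$, this
event has probability $X_\ell(t)$ by the definition of $S$. Hence
\[
\E[X_\ell(t)]=\Pr(V).
\]

If RW $\ell$ was terminated, then $V$ forces $R>t-T$. Therefore
$0\le\Pr(V)\le\delta$.

If RW $\ell$ is active, we may let it run forever, since $V$ ignores what
happens after $t$. Let $G=\{\tau\le t-R\}$ be the event that its first visit
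precedes the window. As $T_f\le T$, we have $\Pr(G^c)\le\delta$. On $G$, let
$R'$ be the time from $t-R$ to the next visit. Off $G$, let $R'$ be a fresh
$\exp(\lambda_r)$ variable. By (M), $R'$ is distributed as $\exp(\lambda_r)$
given $(R,\tau)$. So $R$ and $R'$ are independent with the same continuous
distribution, and $\Pr(R'\le R)=1/2$ by symmetry. The events $V$ and
$\{R'\le R\}$ coincide on $G$. Therefore $|\Pr(V)-1/2|\le\delta$.

The sum in \eqref{eq:est} has $K-1$ active and $D$ terminated RWs, which gives
\eqref{eq:bound}. Since $H+R$ is finite, $\delta\to0$ as $t-T\to\infty$.
\end{proof}

The convergence is exponentially fast. With $\mu=\min\{\lambda_a,\lambda_r\}$,
the sum $H+R$ is stochastically dominated by a sum of two independent
$\exp(\mu)$ variables, so
\[
\Pr(H+R>s)\le(1+\mu s)e^{-\mu s},\qquad s\ge0.
\]
All positive rates are covered. This includes $\lambda_a=2\lambda_r$, where the
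formula of \cite[Corollary~1]{egger} is undefined.

The proof used nothing about $H$ except that it is finite. It therefore also
applies when the earlier forks and terminations depended on the paths of the
RWs.

\begin{corollary}
Condition on any evolution up to time $T$ that leaves $K$ active RWs and
finitely many terminated ones. Let the active RWs then move independently, with
forks and terminations switched off. Suppose that RW $\ell$ next visits at time
$T+H_\ell$, where $H_\ell<\infty$ has any distribution, and that, given
$H_\ell$, its later visits form a Poisson process of rate $\lambda_r$. Then
$\E[\hat\theta_i(t)]\to K/2$ as $t\to\infty$.
\end{corollary}

\begin{proof}
Repeat the proof with $\tau=T+H_\ell$. On $G$, visits before $\tau$ lie outside
the window and play no role. The error is at most $\Pr(H_\ell+R>t-T)$ for an
active RW and at most $\Pr(R>t-T)$ for a terminated one. Both tend to $0$.
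\end{proof}

\section{Analyzing the Estimator: Distribution and Assumptions}
\label{sec:further}

We first show that bypassing \cite[Lemma~1]{egger} loses no information about
the estimator at finite times. We then show that appealing to (M) does not
forfeit an extension to general return times.

\subsection{On the Distribution at Finite Times}

The next statement restates, as a maximum, the conditional distribution from
which the proof of \cite[Lemma~1]{egger} starts.

\begin{proposition}\label{prop:law}
Let Assumption~\ref{ass} hold, let RW $\ell\ne k$ be created by time $t$, and put
$b=\min\{t,T_d\}$. If $\tau>b$, then $X_\ell(t)=0$. Given any value
$\tau\le b$, the contribution $X_\ell(t)$ is distributed as
\[
S(t-b)\max\{U,\,S(b-\tau)\},
\]
where $U$ is uniform on $(0,1)$.
\end{proposition}

\begin{proof}
If $\tau>b$, the node has not seen the RW. Otherwise, let
$A=b-L_{i,\ell}(t)$. Then $0\le A\le b-\tau$ and $X_\ell(t)=S(t-b)S(A)$. For
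finite $a\in[0,b-\tau]$, we have $A\ge a$ exactly when $(b-a,b]$ contains no
visit. By (M), this has probability $S(a)$. So $A$ is distributed as
$\min\{R,b-\tau\}$ with $R\sim\exp(\lambda_r)$. The claim follows because $S$ is
decreasing and $S(R)$ is uniform.
\end{proof}

For $\tau=-\infty$, an active RW contributes $U$ and a terminated one
contributes $S(t-T_d)U$. Summing independent copies gives the Irwin--Hall laws
of \cite[Propositions~3 and~4]{egger}. For forked RWs, all moments follow at
once.

\begin{corollary}\label{cor:moments}
If $\Delta=b-T_f$ is finite and $r\ge1$, then
\begin{multline*}
\E[X_\ell(t)^r]=\frac{S(t-b)^r}{r+1}\biggl(1-e^{-\lambda_a\Delta}\\
+r\lambda_a\,\frac{e^{-\lambda_a\Delta}-e^{-(r+1)\lambda_r\Delta}}
{(r+1)\lambda_r-\lambda_a}\biggr).
\end{multline*}
The last fraction is read as $\Delta e^{-\lambda_a\Delta}$ if its denominator
vanishes.
\end{corollary}

The proof is in the appendix. The case $r=1$ is \cite[Corollary~1]{egger}, and
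$r=2$ then gives the variance.

\subsection{On the Role of Exponential Return Times}

A remark after \cite[Proposition~1]{egger} asserts that the value $1/2$ persists
for every continuous return time with an invertible distribution function. This
is not the case. The time since the last visit need not be distributed as a
return time, which is the classical waiting time paradox
\cite[Section~I.4]{feller}. The standard renewal--reward argument, given in the
appendix, yields the correct constant.

\begin{proposition}\label{prop:general}
Let RW $\ell$ be created at time $0$, reach node $i$ in finite time, and never
terminate. Let its return times be independent, identically distributed and
positive, with finite mean and survival function $S$. Define $X_\ell$ with this
$S$. Then
\[
\lim_{t\to\infty}\frac1t\int_0^t\E[X_\ell(u)]\,du
=\frac{\int_0^\infty S(a)^2\,da}{\int_0^\infty S(a)\,da}.
\]
\end{proposition}

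For $S(a)=e^{-a^2}$, the ratio is $1/\sqrt2$, so $\E[X_\ell(t)]$ does not tend to
$1/2$. Hence \eqref{eq:limit} does not extend to arbitrary continuous return
times.

\section{Conclusion}

The mean contribution of an RW to the estimator of \cite{egger} is the
probability that it visits during a window as long as one independent return
time. Long after the last fork or termination, this probability is close to $0$
for a terminated RW and, by symmetry, close to $1/2$ for an active one. This
proves asymptotic unbiasedness with an explicit rate. The argument treats one
time instant. Studying successive forking decisions also requires control of the
dependence between estimates at different times, which it does not provide.

\appendix

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
For $c\in[0,1]$,
\[
\E[\max\{U,c\}^r]=c^{r+1}+\int_c^1x^r\,dx=\frac{1+rc^{r+1}}{r+1}.
\]
By Proposition~\ref{prop:law} with $\tau=T_f+h$, the moment $\E[X_\ell(t)^r]$
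equals
\[
\frac{S(t-b)^r}{r+1}\int_0^\Delta\lambda_ae^{-\lambda_ah}
\bigl(1+re^{-(r+1)\lambda_r(\Delta-h)}\bigr)\,dh .
\]
Integrating the two exponentials gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $R_1,R_2,\dots$ be the return times and put $t_n=\tau+R_1+\dots+R_n$. Then
\[
\int_0^{t_n}X_\ell(u)\,du=\sum_{j=1}^nY_j,\qquad Y_j=\int_0^{R_j}S(a)\,da .
\]
The $Y_j$ are independent and identically distributed. By Fubini's theorem,
$\E[Y_j]=\int_0^\infty S(a)^2\,da$ and $\E[R_j]=\int_0^\infty S(a)\,da$. By the
strong law of large numbers, $t^{-1}\int_0^tX_\ell(u)\,du$ tends almost surely
to $\E[Y_1]/\E[R_1]$ along $t=t_n$. The integral is nondecreasing in $t$ and
$t_{n+1}/t_n\to1$, so the same limit holds along all $t$. Since
$0\le X_\ell\le1$, bounded convergence allows us to take expectations.
\end{proof}

\end{document}
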